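# On the Size of Weights Needed for Efficient Training When Binary Weights Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency of Boolean examples with a neuron having binary weights is NP-complete even at coincidence 1, whereas linear programming trains a neuron with unrestricted weights in polynomial time. We determine how large integer weights must be allowed to grow before the hardness disappears.

Consider polynomially many examples in $\{0,1\}^n$ that are known to be consistent with binary weights. Let their coincidence (largest pairwise inner product) be at most $n^\alpha$ and their heaviness (largest Hamming weight) at most $n^\beta$, where $0\le\alpha\le1$ and $0<\beta\le1$. Put $\tau=\min\{(1+\alpha)/4,\ \beta/2\}$. Unless NP = RP, no polynomial-time algorithm can always find integer weights of magnitude at most $n^{\tau-\varepsilon}$ that classify even a fraction $1/2+\varepsilon$ of the examples correctly. Conversely, integer weights of magnitude $O(n^\tau\sqrt{\log n})$ that classify all examples correctly can be found deterministically in polynomial time.

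The critical exponent is thus $1/4$ for every constant positive coincidence and $1/2$ when coincidence and heaviness are unrestricted. When only heaviness is restricted and no error is permitted, the lower bound holds already if P ≠ NP.

> … it is the mark of an educated man to look for precision in each class of things just so far as the nature of the subject admits …
>
> —ARISTOTLE, *Nicomachean Ethics*, translation by W. D. Ross

## 1 Introduction

The difficulty of training a single neuron depends on the weights it may use. With arbitrary weights, fitting a set of examples is a linear program. With weights from $\{0,1\}$ it is NP-complete, as Pitt and Valiant have shown [10].

Schmitt [13, 14] examined whether simple examples make the binary case easier. He measured an example set by its coincidence, the largest number of ones shared by two examples, and by its heaviness, the largest number of ones in an example. The problem turned out to be NP-complete already at coincidence 1 and heaviness 4, and solvable in linear time below either value. At the end of [13] he asked what part the two measures play for larger sets of weights.

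We pursue this question in the form most favorable to the algorithm. It is promised that binary weights fit the examples, but the algorithm may answer with integer weights from $\{-d,\dots,d\}$. How large does $d$ have to be?

For polynomially many examples with $n$ inputs, coincidence $C\ge1$ and heaviness $H$, the answer is
$$\min\{(Cn)^{1/4},\ H^{1/2}\},$$
up to a factor $n^\varepsilon$ and provided that NP ≠ RP. Above this value all examples can be fitted efficiently. Below it one cannot even guarantee 51 percent of them, although a constant function achieves 50.

In particular, Schmitt's hardness result for coincidence 1 extends, under randomized reductions and with growing heaviness, to weights of magnitude $n^{1/4-\varepsilon}$. The exponent cannot be raised. On such examples efficient training takes about $\frac14\log_2 n$ bits per integer weight, although one bit is enough to represent a solution. We are not aware of an earlier polynomial lower bound for this problem, with or without restrictions on the examples.

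Section 2 fixes the notation and states the main theorems. The lower bounds are proved in Section 3, and the matching algorithm is given in Section 4. Section 5 discusses a consequence and some open questions.

## 2 Definitions and Main Results

### 2.1 Neurons

A *neuron* $(w;t)$ consists of integer weights $w\in\mathbb Z^n$ and a real threshold $t$. It outputs 1 on $x\in\{0,1\}^n$ if $w\cdot x\ge t$, and 0 otherwise. Its *magnitude* is $\max_i|w_i|$. The class of functions computed with weights from $\{0,1\}$ is called $\mathcal B$. We identify a Boolean vector with the set of its ones and write $w(U)=\sum_{i\in U}w_i$.

### 2.2 Examples

An *example set* is a set $S\subseteq\{0,1\}^n\times\{0,1\}$. Following [13], its *coincidence* $\zeta(S)$ is the largest inner product of the input vectors of two different examples. Its *heaviness* $\eta(S)$ is the largest Hamming weight of an input vector.

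Throughout, $0\le\alpha\le1$ and $0<\beta\le1$ are rational constants. We call $S$ *$(\alpha,\beta)$-bounded* if
$$\zeta(S)\le n^\alpha,\qquad \eta(S)\le n^\beta,\qquad |S|\le n^3 .$$
Thus $\alpha=0$ means coincidence at most 1. Any larger polynomial could replace $n^3$. We put
$$\tau=\tau(\alpha,\beta)=\min\Big\{\frac{1+\alpha}4,\ \frac\beta2\Big\}.$$

### 2.3 Consistency Problems

A neuron is *consistent* with $S$ if it outputs $a$ on $x$ for every $(x,a)\in S$. If such a neuron exists, $S$ is *separable*, and $\omega(S)$ denotes the least magnitude of a consistent neuron. For a constant $\gamma\ge0$ we consider the following problem.

> $(\alpha,\beta)$-BOUNDED $\mathcal B$-CONSISTENCY WITH EXPONENT $\gamma$
>
> INSTANCE: An $(\alpha,\beta)$-bounded set $S$ that is consistent with a function in $\mathcal B$.
>
> TASK: Find a neuron of magnitude at most $n^\gamma$ that is consistent with $S$.

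The reductions in [10, 13] keep the answer within the binary class. Other hardness results concern maximum consistency [1, 2, 4]. For instance, Feldman et al. [4] rule out agreement $1/2+\varepsilon$ for arbitrary weights, but their promise necessarily allows some errors. Here the promise allows none, and the difficulty is due entirely to the bound on the magnitude.

### 2.4 Main Results: A Threshold for the Size of Weights

**Theorem 1** *If $\gamma>\tau$, then $(\alpha,\beta)$-BOUNDED $\mathcal B$-CONSISTENCY WITH EXPONENT $\gamma$ is solvable in deterministic polynomial time. If $\gamma<\tau$, it has no polynomial-time algorithm, deterministic or randomized, unless* NP = RP. *For every fixed $\varepsilon>0$, the latter remains true if the answer has to be correct on only a fraction $1/2+\varepsilon$ of the examples.*

For $\alpha\ge\beta$ the bound on coincidence is void, and a weaker assumption suffices.

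**Theorem 2** *If $\alpha\ge\beta$ and $\gamma<\beta/2$, then $(\alpha,\beta)$-BOUNDED $\mathcal B$-CONSISTENCY WITH EXPONENT $\gamma$ is* NP-*hard under deterministic reductions.*

The same exponent governs the search for small weights when no binary solution is promised.

**Theorem 3** *For separable $(\alpha,\beta)$-bounded sets $S$, a consistent neuron of magnitude $O(n^\tau\sqrt{\log n})\cdot\omega(S)$ can be found in polynomial time. For no $\varepsilon>0$ can the factor be lowered to $n^{\tau-\varepsilon}$, unless* NP = RP.

Theorems 1 and 3 follow from Theorems 7 and 10 below. Theorem 2 follows from Theorem 8.

## 3 Hard Consistency Problems

We reduce from the NP-complete problem POSITIVE 1-IN-3SAT [5, p. 259]. An instance $\varphi$ is a collection of three-element subsets of $\{1,\dots,N\}$. It is *satisfiable* if some $a\in\{0,1\}^N$ has exactly one 1 in each subset. In this section implied constants may depend on $\varepsilon,\alpha,\beta$. We assume that $N$ is sufficiently large, which can be arranged by adding unused variables.

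The reduction has four steps. Lemma 4 produces linear equations with a large gap in the sparsity of their solutions. Lemma 5 makes the gap survive the violation of many equations. Lemma 6 turns random combinations of equations into examples, and Theorem 7 lowers the coincidence.

A model for the third step is the proof by Charikar, Newman, and Nikolov [3] that discrepancy 0 is hard to tell from discrepancy $\Omega(\sqrt n)$. Their instances are of no direct use here, because the constant vector $1/2$ splits every set evenly as soon as a third weight value is available. We have to exclude all denominators up to nearly $\sqrt n$.

The first lemma is a form of hardness of the nearest codeword problem. Polynomial gaps for code and lattice problems were obtained in 2026, by tables with prescribed power sums in [9]; see [11] for later work on the optimal factors. We claim no novelty for this gap, but prove the exact form we need. The proof also draws on rank-one moment matrices (compare [6]), on the syndrome identities of BCH codes, and on the use of Parvaresh–Vardy codes in [7].

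**Lemma 4** *For every $\varepsilon>0$ there is an integer $\kappa\ge1$ with the following property. From $\varphi$ one can compute in polynomial time a homogeneous system $\Sigma$ of linear equations over $\mathbb Z$ in unknowns $c,y_1,\dots,y_b$ and auxiliary unknowns, where $b\ge N$. The number of unknowns, the number of equations, and the sum of the absolute values of all coefficients are at most $b^\kappa$. Moreover:*

*(a) If $\varphi$ is satisfiable, then $\Sigma$ has a solution in zeros and ones with $c=1$ and at most $b^\varepsilon$ ones in $y$.*

*(b) If $\varphi$ is unsatisfiable, then every integer solution with $0<|c|\le2^N$ has at least $b^{1-\varepsilon}$ nonzero entries in $y$.*

**Proof.** Fix a large constant $r$ and a prime $q\in[N^r,2N^r]$. We first set up a system over $\mathbb F_q$. Let $\mathbb K=\mathbb F_q(\theta)$ be an extension of degree $N$. It can be constructed deterministically in time polynomial in $q$ and $N$ [15]. Put
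$$h=\lfloor q/(2rN)\rfloor,\qquad L=\lfloor h^r/q\rfloor .$$
For an exponent vector $e=(e_0,\dots,e_{r-1})$ and a point $\xi\in\mathbb F_q^r$, write $\langle e\rangle=\sum_l e_lh^l$ and $\xi^e=\prod_l\xi_l^{e_l}$, with $0^0=1$.

Besides $c\in\mathbb F_q$, the unknowns are tables $T_{ik}:\mathbb F_q^r\to\mathbb K$ and sequences $\mu_{ik}(0),\dots,\mu_{ik}(2h^r)\in\mathbb K$, for $0\le i,k\le N$. For all $i,k$, all $e\in\{0,\dots,2h-2\}^r$, all $0\le j<L$, and all subsets $I$ in $\varphi$, we require
$$\sum_\xi T_{ik}(\xi)\,\xi^e=\mu_{ik}(\langle e\rangle),\tag{1}$$
$$\mu_{ik}(qj)=\mu_{ik}(j)^q,\tag{2}$$
$$\mu_{0k}(j+1)=\sum_{i=1}^N\theta^{i-1}\mu_{ik}(j),\tag{3}$$
$$\mu_{ii}(j)=\mu_{i0}(j)=\mu_{0i}(j),\qquad \sum_{i\in I}\mu_{i0}(j)=\mu_{00}(j),\tag{4}$$
$$\mu_{00}(0)=c.\tag{5}$$
All these conditions, including (2), are linear over $\mathbb F_q$.

*A satisfying assignment yields sparse tables.* Let $a$ satisfy $\varphi$. Put $a_0=c=1$ and
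$$u=\sum_{i=1}^Na_i\theta^{i-1},\qquad \mu_{ik}(j)=a_ia_ku^j .$$
Then (2) to (5) hold. For $0\le l<r$ let $P_l\in\mathbb F_q[X]$ have degree less than $N$ and satisfy $P_l(\theta)=u^{h^l}$. By Lagrange interpolation there are $g_p\in\mathbb K$ such that $M(\theta)=\sum_{p\in\mathbb F_q}g_pM(p)$ for every polynomial $M$ of degree less than $q$. Define
$$T_{ik}(\xi)=a_ia_k\sum_{p\,:\,(P_0(p),\dots,P_{r-1}(p))=\xi}g_p .$$
The polynomial $\prod_lP_l^{e_l}$ has degree less than $2hrN\le q$ and takes the value $u^{\langle e\rangle}$ at $\theta$. This gives (1). Each table has at most $q$ nonzero entries.

*Sparse tables yield a satisfying assignment.* Consider a solution with $c\ne0$ in which fewer than $L$ points $\xi$ carry a nonzero entry of some table. For $j<h^r$ let $e(j)$ be the vector of digits of $j$ in base $h$. By counting unknowns, there are $f_0,\dots,f_{L-1}\in\mathbb F_q$, not all zero, such that $\sum_jf_j\xi^{e(j)}$ vanishes at all these points. Multiply this expression by $T_{ik}(\xi)\xi^{e(j')}$ and sum over $\xi$. By (1),
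$$\sum_{j<L}f_j\,\mu_{ik}(j+j')=0\qquad(0\le j'<h^r).$$

Let $f=\sum_jf_jZ^j$. The recurrence shows that there is an $\mathbb F_q$-linear map $\Phi_{ik}:\mathbb F_q[Z]\to\mathbb K$ that vanishes on the multiples of $f$ and has $\Phi_{ik}(Z^j)=\mu_{ik}(j)$ for $j<h^r$. It satisfies
$$\Phi_{ik}(P^q)=\Phi_{ik}(P)^q\qquad\text{for all }P\in\mathbb F_q[Z].$$
Indeed, both sides are $\mathbb F_q$-linear in $P$, vanish on the multiples of $f$, and agree on $1,Z,\dots,Z^{L-1}$ by (2). Iterating the identity shows that $\Phi_{ik}(P)=0$ whenever some power of $P$ is divisible by $f$. Hence $\Phi_{ik}$ vanishes on the multiples of the product of the distinct irreducible factors of $f$. That product has only simple roots, so
$$\mu_{ik}(j)=\sum_v\lambda_{ik}(v)\,v^j\qquad(0\le j<h^r).$$
Here $v$ runs through the distinct roots of $f$, and roots and coefficients lie in an algebraic closure of $\mathbb K$.

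There are fewer than $L$ roots, and their $q$-th powers are distinct as well. Since Vandermonde matrices are invertible, we may compare coefficients in (2) to (4). From (2) we get $\lambda_{ik}(v)=\lambda_{ik}(v)^q$, that is, $\lambda_{ik}(v)\in\mathbb F_q$. The numbers $\lambda_{ik}(v)$ also obey the relations (4), and (3) becomes
$$v\,\lambda_{0k}(v)=\sum_{i=1}^N\theta^{i-1}\lambda_{ik}(v).\tag{6}$$

By (5), some root has $\lambda_{00}(v)\ne0$. For this root put $a_i=\lambda_{i0}(v)/\lambda_{00}(v)\in\mathbb F_q$. Equation (6) with $k=0$ says that $v=\sum_ia_i\theta^{i-1}$. As $1,\theta,\dots,\theta^{N-1}$ are independent over $\mathbb F_q$, equation (6) now gives $\lambda_{ik}(v)=a_i\lambda_{0k}(v)$ for $1\le i\le N$ and all $k$. Taking $k=i$ and using (4), we obtain $a_i=a_i^2$. Relations (4) also give $\sum_{i\in I}a_i=1$ for every subset $I$ in $\varphi$. Since $q>3$, the assignment $a$ satisfies $\varphi$.

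*Passage to the integers.* Write the system in coordinates over $\mathbb F_q$, with zero right-hand sides and coefficients from $\{0,\dots,q-1\}$. Replace each coordinate unknown other than $c$ by a sum of $q-1$ integer unknowns. Those that come from the tables belong to $y$, and the others are auxiliary. Replace each congruence $\ell\equiv0\pmod q$ by an equation $\ell=q(v_1+\dots+v_K)$, where the $v_i$ are new auxiliary unknowns and $K$ is the sum of the coefficients of $\ell$.

Every integer solution reduces modulo $q$ to a solution of (1) to (5). Every solution of (1) to (5) with $c=1$ lifts to a solution in zeros and ones, in which zero table entries are represented by zeros.

Let $\Sigma$ be the union of these systems for $N$ different primes in $[N^r,2N^r]$, with only $c$ in common. Its size is polynomial in $N$, and $b=\Theta(N^{r^2+r+4})$. In case (a), $y$ has $O(N^{2r+4})$ ones. In case (b), one of the primes does not divide $c$, so $y$ has at least $L=\Omega(N^{r^2-2r})$ nonzero entries. Choosing $r$ large enough proves the lemma. □

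An example can test an equation only up to a tolerance. We therefore need a system in which every cheating solution violates very many equations. It is obtained by composing $\Sigma$ with itself, as in the gap amplification of Arora et al. [2], but in layers of equal size so that no unknown occurs often.

**Lemma 5** *For every $0<\varepsilon<1$ one can compute from $\varphi$ in polynomial time an integer matrix $A$ with $s\ge N$ columns and at most $s$ rows, and a set $V$ of at least $s^{1-\varepsilon}$ columns. Every column has $\ell_1$-norm at most $s^\varepsilon$. Moreover:*

*(a) If $\varphi$ is satisfiable, then some $z\in\{0,1\}^s$ equals 1 on $V$ and has $\|Az\|_1\le s^\varepsilon$.*

*(b) If $\varphi$ is unsatisfiable and $z\in\{-s,\dots,s\}^s$ has at least $\varepsilon|V|$ nonzero entries in $V$, then $Az$ has at least $s^{1-\varepsilon}$ nonzero entries.*

**Proof.** Take $\Sigma$ from Lemma 4 with $\varepsilon/2$ in place of $\varepsilon$, and fix an integer $J$ with $\varepsilon J/2\ge\kappa+3$. Introduce unknowns $z_l(\pi)$ for $0\le l\le J$ and $\pi\in\{1,\dots,b\}^J$. Let $V$ consist of the unknowns $z_0(\pi)$. An *$l$-line* is a set of $b$ points $\pi$ that differ only in coordinate $l$.

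For each $l\ge1$ and each $l$-line, $A$ has rows expressing two conditions:

1. $z_{l-1}$ is constant on the line.
2. $\Sigma$ holds, with new auxiliary unknowns, when $c$ is the value of $z_{l-1}$ at the first point of the line and $y$ is the restriction of $z_l$ to the line.

In addition, $A$ has a row for each equation $z_J(\pi)=0$. Both dimensions of $A$ are at most $s=b^{J+\kappa+1}$, and we add zero columns until there are exactly $s$. The column norms are at most $b^{\kappa+1}\le s^\varepsilon$. Furthermore,
$$s^{1-\varepsilon}\le b^{J-\varepsilon J/2-2}\le|V|.\tag{7}$$

For (a), take the solution of Lemma 4(a) and put $z_l(\pi)=y_{\pi_1}\cdots y_{\pi_l}$. On an $l$-line, $z_{l-1}$ is a constant 0 or 1, and we use that multiple of the solution of $\Sigma$. Only the rows for $z_J$ can be nonzero. They contribute at most $b^{\varepsilon J/2}\le s^\varepsilon$.

For (b), let $E$ be the number of nonzero entries of $Az$, and let $n_l$ be that of $z_l$. At least $n_{l-1}/b$ of the $l$-lines contain a nonzero entry of $z_{l-1}$. All but at most $E$ of them satisfy both conditions. Lemma 4(b) applies to these because $s\le2^N$. Thus
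$$n_l\ge b^{1-\varepsilon/2}\,(n_{l-1}/b-E)\ge b^{-\varepsilon/2}n_{l-1}-bE .$$
With $n_0\ge\varepsilon b^J$ and $n_J\le E$ this gives $(Jb+1)E\ge\varepsilon b^{J-\varepsilon J/2}$. By (7), $E\ge s^{1-\varepsilon}$. □

The next step uses the Kolmogorov–Rogozin inequality [12] in the following form. There is an absolute constant $K_0$ such that independent integer-valued random variables $X_i$ satisfy
$$\max_v\Pr\Big[\sum_iX_i=v\Big]\le K_0\Big(\sum_i\big(1-\max_v\Pr[X_i=v]\big)\Big)^{-1/2}.\tag{8}$$
We say that a neuron $(w;t)$ *separates* a pair of sets $(U^-,U^+)$ if $w(U^-)<t\le w(U^+)$.

**Lemma 6** *For every $0<\varepsilon<1/2$ one can compute from $\varphi$ in polynomial time a number $R$ with $N\le R\le N^{O(1)}$ and a polynomial-time sampler for pairs $(U^-,U^+)$ of sets of $R$ inputs. Both sets always contain more than $R/8$ of the inputs. Moreover:*

*(a) If $\varphi$ is satisfiable, then a single neuron with binary weights separates all the pairs.*

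*(b) If $\varphi$ is unsatisfiable, then every neuron of magnitude at most $R^{1/2-\varepsilon}$ separates a random pair with probability at most $\varepsilon$.*

**Proof.** Apply Lemma 5 with $\delta=\varepsilon/10$ in place of $\varepsilon$. Let $D=3\lceil s^\delta\rceil$, and let $p$ be a prime with $4D<p<8D$. The inputs are the pairs $(i,j)$, where $i$ is a column of $A$ and $j\in\mathbb Z_p$. Thus $R=sp$.

Choose, independently and uniformly, a sign $\sigma_e\in\{-1,1\}$ for each row $e$, an offset $\rho_i\in\mathbb Z_p$ for each column $i$, and one column $o\in V$. Put
$$k_i=2D+\sum_e\sigma_eA_{ei},\qquad U^-=\{(i,\rho_i+j)\mid 1\le i\le s,\ 0\le j<k_i\}.$$
So $U^-$ contains a cyclic interval of length $k_i\in[D,3D]$ from each column, and $|U^-|\ge sD>R/8$. The set $U^+$ arises from $U^-$ by lengthening the interval of column $o$ by $D$.

For (a), give input $(i,j)$ the weight $z_i$ from Lemma 5(a). Then
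$$w(U^-)=2D\|z\|_1+\sum_e\sigma_e(Az)_e,\qquad w(U^+)=w(U^-)+D .$$
The sum over $e$ has absolute value at most $D/3$. The threshold $2D\|z\|_1+2D/3$ therefore works for all pairs.

For (b), let $(w;t)$ have magnitude at most $d=R^{1/2-\varepsilon}$. Note that $d\le s$ and $Dd=O(s^{1/2-8\delta})$. Separation implies
$$t-Dd\le w(U^-)<t.\tag{9}$$
Call a column *mixed* if its $p$ weights are not all equal, and let $z_i$ be the weight of $(i,0)$. We distinguish three cases.

*Case 1: At least $s^{1-3\delta}$ columns are mixed.* Fix the signs. The contributions of the columns to $w(U^-)$ are then independent. If the contribution of column $i$ does not depend on $\rho_i$, its weights are invariant under the shift by $k_i$. They are then all equal, because $p$ is prime. Hence a mixed column takes no value with probability above $1-1/p$. By (8), each value of $w(U^-)$ has probability $O(s^{-1/2+2\delta})$. So (9) has probability $O(s^{-6\delta})$.

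*Case 2: Fewer columns are mixed, and $z$ has at least $\delta|V|$ nonzero entries in $V$.* At most $s^{1-2\delta}$ rows have a nonzero entry in a mixed column. By Lemma 5(b), at least $s^{1-\delta}/2$ of the other rows have $(Az)_e\ne0$. Fix all random choices except the signs of these rows. Then $w(U^-)$ is a constant plus the sum of the corresponding terms $\sigma_e(Az)_e$. By (8), the probability of (9) is again $O(s^{-6\delta})$.

*Case 3: Fewer columns are mixed, and $z$ has fewer than $\delta|V|$ nonzero entries in $V$.* Separation requires $w(U^+)\ne w(U^-)$, so $o$ must be mixed or have $z_o\ne0$. This has probability at most $\delta+s^{-2\delta}$.

In each case the probability is at most $\varepsilon$. □

The sets of Lemma 6 overlap heavily. We remove the overlap by placing each example on its own block of a transversal design. The copies of an input need not be forced to have equal weights, since Lemma 6(b) applies to whatever weights a block receives.

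**Theorem 7** *Let $0<\varepsilon<\tau$. A randomized polynomial-time algorithm maps $\varphi$ to an $(\alpha,\beta)$-bounded set $S$ of $O(n\log^2n)$ examples with the following properties.*

*(a) If $\varphi$ is satisfiable, then $S$ is always consistent with a function in $\mathcal B$.*

*(b) If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every neuron of magnitude at most $n^{\tau-\varepsilon}$ is correct on fewer than $(1/2+\varepsilon)|S|$ examples.*

**Proof.** Apply Lemma 6 with $\varepsilon/2$ in place of $\varepsilon$. Let $Q$ be a power of two with $R\log^2R\le Q<2R\log^2R$, and put
$$n=\big\lceil(16Q)^{1/(2\tau)}\big\rceil .$$
Let $C$ be the largest power of two not exceeding $\min\{n^\alpha,R/8\}$, and let $G$ be an additive subgroup of $\mathbb F_Q$ of order $C$. Identify the inputs of Lemma 6 with a set $X\subseteq\mathbb F_Q$ of size $R$.

The new inputs are the elements of $X\times(\mathbb F_Q/G)$. Their number is
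$$n'=RQ/C\le\max\{2RQ/n^\alpha,\ 16Q\}\le n,$$
because $n^{1+\alpha}\ge n^{4\tau}\ge(16Q)^2$ and $n\ge n^{2\tau}\ge16Q$. We add $n-n'$ unused inputs.

For each $u\in\mathbb F_Q$ and each coset $v+G$ define the *block*
$$\{(i,\ ui+v+G)\mid i\in X\}.$$
There are $m=Q^2/C=n'Q/R$ blocks. Different blocks with the same $u$ are disjoint. Blocks with $u\ne u'$ meet only where $(u-u')i\in v'-v+G$, hence in at most $C$ inputs.

Independently for each block, draw a pair $(U^-,U^+)$ and toss a fair coin. According to the coin, take $U^-$ with label 0 or $U^+$ with label 1. Copy this set into the block by means of the first coordinate. The resulting examples form $S$.

Each example has more than $R/8\ge C$ ones, so the examples are distinct and $|S|=m=O(n\log^2n)$. We also have $\zeta(S)\le C\le n^\alpha$ and $\eta(S)\le R\le n^{2\tau}\le n^\beta$.

For (a), give each input with first coordinate $i$ the weight of $i$ from Lemma 6(a), and keep the threshold.

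For (b), observe that $2\tau\le1$ implies
$$n^{\tau-\varepsilon}\le2(16Q)^{1/2-\varepsilon}\le R^{1/2-\varepsilon/2}.$$
Fix a neuron of at most this magnitude. Its restriction to any block separates the pair drawn there with probability at most $\varepsilon/2$. If it does not separate the pair, it errs for at least one outcome of the coin. So the examples are classified correctly independently, each with probability at most $1/2+\varepsilon/4$. By Hoeffding's inequality, at least $(1/2+\varepsilon)m$ of them are correct with probability at most
$$\exp(-\varepsilon^2m)\le\exp(-\varepsilon^2n'\log^2R).$$
Only $n'$ weights and $O(R^2)$ thresholds matter, which leaves $\exp(O(n'\log R))$ neurons to consider. A union bound completes the proof. □

Suppose that an algorithm violates the lower bound in Theorem 1 or Theorem 3. Run it, within its time bound, on the set of Theorem 7 for a sufficiently small $\varepsilon$. Accept if the output has magnitude at most $n^{\tau-\varepsilon}$ and is correct on at least $(1/2+\varepsilon)|S|$ examples. This decides POSITIVE 1-IN-3SAT with bounded error. Hence NP ⊆ BPP, which is equivalent to NP = RP.

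When coincidence is unrestricted, both members of a pair can be used, and pairwise independence is enough.

**Theorem 8** *Let $\alpha\ge\beta$ and $0<\varepsilon<\beta/2$. It is* NP-*hard to distinguish $(\alpha,\beta)$-bounded sets that are consistent with a function in $\mathcal B$ from those that have no consistent neuron of magnitude at most $n^{\beta/2-\varepsilon}$.*

**Proof.** Use the construction and notation of Lemma 6, with $\varepsilon/2$ in place of $\varepsilon$. Draw the signs from a sample space of size at most $2s$ in which they are uniform and pairwise independent. Independently, draw the offsets from such a space of size at most $sp^2$. Linear functions over $\mathbb F_2$ and affine functions over $\mathbb F_p$ provide these spaces.

For every outcome and every $o\in V$, put both $(U^-,0)$ and $(U^+,1)$ into $S$. This gives at most $4s^3p^2\le R^3$ examples. Pad to $n=\lceil R^{1/\beta}\rceil$ inputs. Then $S$ is $(\alpha,\beta)$-bounded, and $n^{\beta/2-\varepsilon}\le R^{1/2-\varepsilon/2}=d$. If $\varphi$ is satisfiable, Lemma 6(a) supplies binary weights.

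Let $\varphi$ be unsatisfiable, and assume that a neuron of magnitude at most $d$ is consistent with $S$. Then (9) always holds, so $w(U^-)$ has variance $O(s^{1-16\delta})$. We go through the three cases again.

In Case 1, fix the signs. The variances of the column contributions add up. A mixed column contributes a nonconstant integer function of $\rho_i$, whose variance is at least $1/(2p)$. The total variance is therefore $\Omega(s^{1-4\delta})$.

In Case 2, let $\bar z_i$ be the mean weight in column $i$. The expectation of $w(U^-)$ given the signs is a constant plus $\sum_e\sigma_e(A\bar z)_e$. Its variance is $\|A\bar z\|_2^2$. This is at least $s^{1-\delta}/2$, because $\bar z$ agrees with $z$ outside the mixed columns.

In Case 3, some column $o\in V$ has only zero weights, and a pair that uses it is not separated.

Each case gives a contradiction. □

This proves Theorem 2.

## 4 Consistency Problems Solvable in Polynomial Time

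The algorithm solves a linear program, scales the solution, and rounds it. Independent rounding would leave an error of order $\sqrt H$ on an example with $H$ ones. Small coincidence allows us to do better. There can be only few long examples, and they share few inputs with each other, so most of their rounding errors can be made to cancel.

In this section $S$ has $m\ge1$ examples, coincidence at most $C$ and heaviness at most $H$, where $C,H\ge1$. We put
$$B=\min\{H,\ 2\sqrt{Cn}\},\qquad \Delta=\sqrt{2B\ln(4m)}.$$

**Lemma 9** *For every set $Z$ of inputs one can find in deterministic polynomial time a vector $\chi\in\{-1,0,1\}^n$ with support $Z$ such that $|\chi\cdot x|\le\Delta$ for all $(x,a)\in S$.*

**Proof.** Call an example *long* if it has more than $2\sqrt{Cn}$ ones. Any $k=\lceil\sq{n/C}\,\rceil$ long examples would together cover more than
$$2k\sqrt{Cn}-C\binom k2\ge\tfrac32k\sqrt{Cn}>n$$
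inputs. So there are fewer than $\sqrt{n/C}$ long examples, and each shares at most $\sqrt{Cn}$ inputs with the other long examples.

Within each long example, pair up those inputs from $Z$ that lie in no other long example, leaving at most one unpaired. The remaining members of $Z$ are singletons. Choose an independent random sign for each singleton and each pair, and give the two members of a pair opposite signs.

A pair inside an example contributes zero to it. Thus every $\chi\cdot x$ is a sum of at most $B$ independent signs. For a long example this follows from $\sqrt{Cn}+1\le2\sqrt{Cn}$. By Hoeffding's inequality, the expected number of examples with $|\chi\cdot x|>\Delta$ is at most $1/2$.

Fix the signs one at a time so that this conditional expectation never increases. It is a sum of binomial tails and can be computed exactly. In the end no example exceeds the bound. □

**Theorem 10** *If $S$ is separable, a consistent neuron of magnitude at most $(2\Delta+4)\,\omega(S)$ can be found in deterministic polynomial time.*

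**Proof.** We use the digit-by-digit rounding of Lovász, Spencer, and Vesztergombi [8]. Let $d$ be an integer with $2\Delta+2<d\le2\Delta+4$, and let $k=\lceil\log_2n\rceil$.

> **Algorithm** SMALL WEIGHTS($S$):
>
> I. By linear programming, find rational $v$ and $t$ that minimize $\max_i|v_i|$ subject to $v\cdot x\ge t$ for positive examples and $v\cdot x\le t-1$ for negative examples.
>
> II. Obtain $w$ from $dv$ by rounding each coordinate down to a multiple of $2^{-k}$.
>
> III. **for** $j:=k,\dots,1$ **do** let $Z$ be the set of all $i$ for which $2^jw_i$ is odd, compute $\chi$ by Lemma 9, and set $w:=w+2^{-j}\chi$ **endfor**.
>
> IV. Output $(w;\ d(t-\tfrac12))$.

A consistent neuron is feasible in part I once its threshold is rounded up. Hence $\max_i|v_i|\le\omega(S)$.

After round $j$ of part III all coordinates are multiples of $2^{1-j}$. They never leave the interval $[-d\,\omega(S),\ d\,\omega(S)]$, whose endpoints are integers. The output therefore has integer weights of the claimed magnitude.

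Part II changes the weighted sum of an example by at most 1. Part III changes it by at most $\sum_j2^{-j}\Delta\le\Delta$. Thus $|w\cdot x-d\,v\cdot x|<d/2$ for every example, and the output is consistent with $S$. □

For $(\alpha,\beta)$-bounded sets we have $\Delta=O(n^\tau\sqrt{\log n})$, which completes the proof of Theorem 3. If $S$ is consistent with a function in $\mathcal B$, then $\omega(S)\le1$. For $\gamma>\tau$ the magnitude is then at most $n^\gamma$ for all but finitely many $n$, and the exceptions are handled by exhaustive search. This completes the proof of Theorem 1.

For constant coincidence $C$ no assumption on $|S|$ is needed. Any $C+1$ inputs lie in at most one example, so $|S|=O(n^{C+1})$, and Theorem 10 gives the factor $O(n^{1/4}\sqrt{\log n})$.

## 5 Concluding Remarks

In Schmitt's dichotomy all positive values of the coincidence are alike once the heaviness reaches 4. They can be told apart when we ask for the size of weights that efficient training requires. The table lists some cases of Theorem 1, for polynomially many examples and under the assumption NP ≠ RP.

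| Coincidence | Heaviness | Critical magnitude |
|---|---|---|
| any constant $\ge1$ | unrestricted | $n^{1/4}$ |
| $n^\alpha$ | unrestricted | $n^{(1+\alpha)/4}$ |
| unrestricted | unrestricted | $n^{1/2}$ |
| any bound $\ge1$ | $n^\beta$ with $0<\beta\le1/2$ | $n^{\beta/2}$ |

Lemma 6 also strengthens the non-learnability theorem of Pitt and Valiant [10]. Unless NP = RP, the class $\mathcal B$ cannot be pac-learned in polynomial time by neurons of magnitude $n^{1/2-\varepsilon}$, even with error $1/2-\varepsilon$. To see this, run the learner on the distribution that outputs $(U^-,0)$ or $(U^+,1)$ with equal probability, and estimate the error of its hypothesis. If $\varphi$ is unsatisfiable, this error is at least $1/2-\varepsilon/2$.

Three questions remain. First, the reduction for coincidence 1 is randomized, since a positive and a negative example can no longer be placed on nearly the same set. We do not know whether P ≠ NP suffices there. Second, the bounds determine the exponent but not the factors of lower order. Third, the lower bound depends on the weights being integers. It would be interesting to find the critical number of values, as a function of $n$ and the coincidence, when the algorithm may choose them freely among the real numbers.
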